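\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\hat\pi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{The Price of Perfect Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Venn predictors achieve perfect calibration for IID data by issuing several probabilities in place of one. This paper determines the cost of that guarantee in binary prediction. Suppose that an arbitrary scoring function is to be calibrated from $n$ observations, and that its expected square or log loss may grow by at most $r$. Up to logarithmic factors, the smallest expected width of the prediction that can be guaranteed is $1/(n\sqrt r)$ for $r$ between $1/n$ and $n^{-2/3}$, is $1/(nr)^2$ for $r$ between $n^{-2/3}$ and $n^{-1/2}$, and is $1/n$ for larger $r$. Venn--Abers predictors attain the point of this curve at which width and added loss are equal. Two new classes of randomized Venn predictors attain the rest. On regular distributions one of them keeps the loss guarantee of Venn--Abers predictors, up to a logarithmic factor, and reduces the width from order $n^{-2/3}$ to $3/n$.
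\end{abstract}

\section{Introduction}

Venn predictors \cite{VSN,VGS} output two probabilities for a binary label, one of which is perfectly calibrated whatever the distribution of the IID data. Vovk and Petej \cite{VP} gave this guarantee a simple form and introduced Venn--Abers predictors, which obtain it on top of any scoring classifier. They pointed out that validity alone is easy, and that the real task is to combine it with predictive efficiency. Efficiency can be lost in two ways: the two probabilities may be far apart (\emph{width}), and the prediction may be less accurate than the classifier we started from (\emph{regret}). Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:def}, gives the optimal trade-off between the two, up to logarithmic factors, for both loss functions used in \cite{VP}.

Earlier work shows that Venn predictors can be consistent \cite{VSN}, that Venn--Abers predictors can be computed quickly \cite{VPF}, and that any procedure calibrated in sample gives a valid predictor \cite{AGHKZ,LA}. The calibration error of binning and isotonic regression conditional on the training set is bounded in \cite{GPR,LA,RBRS}. The classical theory of isotonic regression \cite{MW,Zhang} suggests that Venn--Abers predictors have width and regret of order $n^{-2/3}$. Binning with $K$ bins and randomized rounding gives width of order $K/n$ and regret of order $K^{-2}+K/n$. Thus binning guarantees no regret below $n^{-2/3}$, and at regret $n^{-1/2}$ its width is $n^{-3/4}$. We do not know of an earlier lower bound on the trade-off for valid predictors.

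Section~\ref{sec:lower} proves such a bound. It holds for ordinary probabilistic predictors too, with the width replaced by the lower distance to calibration of B{\l}asiok et al.\ \cite{BGHN}. The closest earlier result is that of Hu, Tian, and Yang \cite{HTY}, who show that order $\epsilon^{-3}$ rounds are necessary and sufficient for calibration error $\epsilon$ together with regret $\epsilon^2$ in adversarial online prediction. In that setting the distance to calibration is of order $n^{-1/2}$ even when the regret is unrestricted \cite{QZ,JG}. Our setting, which is that of \cite{VP}, allows much smaller values.

In Section~\ref{sec:VA} we show that the width and regret of Venn--Abers predictors are at most $n^{-2/3}$, up to a logarithmic factor, for every distribution. They are therefore nearly minimax for the larger of the two quantities.

Each quantity separately can be made far smaller. Section~\ref{sec:steer} introduces \emph{steered Venn predictors}, which choose a probability first and then grow a category until its frequency of 1s matches that probability. Membership in a category is decided by a stopping rule, so the test label usually has almost no effect on the prediction. The width can be made $O(1/n)$, which is the order achieved by a predictor that ignores the objects, with regret about $n^{-1/2}$ in general and about $n^{-2/3}$ on regular distributions. Section~\ref{sec:transport} introduces \emph{transport Venn predictors}, which can make any scoring function valid while adding only $O(n^{-1}\ln n)$ to its loss, with width about $n^{-1/2}$.

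As in \cite{VP}, calibration is understood with respect to all the randomness, including that of the training set. We make no claim of perfect calibration conditional on the training set. Both new classes use randomization and sample splitting, and so lie outside the deterministic invariant class characterized in \cite[Theorem~2]{VP}.

\section{Valid predictors and their efficiency}
\label{sec:def}

Fix a scoring function with values in $[0,1]$, trained on separate data, and identify each object with its score. The training observations $(X_i,Y_i)$, $i=1,\ldots,n-1$, and the test observation $(X,Y)$ are IID with an arbitrary distribution $\pi$ on $[0,1]\times\{0,1\}$. Throughout, $n$ exceeds a large absolute constant, $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$, and ``increasing'' means nondecreasing.

A random variable $P$ is \emph{perfectly calibrated} for $Y$ if $\E(Y\mid P)=P$ a.s. A \emph{predictor} is a measurable map from the training sequence, the test object $X$, and an independent random seed to three numbers $P_0,P_1,Q\in[0,1]$. It is \emph{valid} if $P_Y$ is perfectly calibrated for $Y$ under every $\pi$. The number $Q$ is the single probability on which the predictor is scored. We include it in the \emph{width},
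\[
 W:=\E\bigl(\max\{P_0,P_1,Q\}-\min\{P_0,P_1,Q\}\bigr).
\]

Let $\lambda$ be either the square loss $\lambda(p,y)=(y-p)^2$ or the log loss $\lambda(p,y)=-y\ln p-(1-y)\ln(1-p)$. All results hold for both. The \emph{regret} and the \emph{isotonic regret} are
\[
 R:=\E\lambda(Q,Y)-\E\lambda(X,Y),\qquad
 R^*:=\E\lambda(Q,Y)-\inf_g\E\lambda(g(X),Y),
\]
where $g$ ranges over the increasing functions from $[0,1]$ to $[0,1]$. We set $R:=-\infty$ if $\E\lambda(X,Y)=\infty$. Clearly $R\le R^*$.

Usually $Q$ will be obtained from $P_0$ and $P_1$ by the merging rule of \cite{VP},
\begin{equation}\label{eq:merge}
 q=\frac{p_1}{1-p_0+p_1}.
\end{equation}
This $q$ lies between $p_0$ and $p_1$, and
\begin{equation}\label{eq:mergeloss}
 \lambda(q,y)\le\lambda(p_y,y)+2|p_1-p_0|.
\end{equation}
Indeed, the square loss is 2-Lipschitz, and the log loss changes by exactly $\ln(1+p_1-p_0)$.

The \emph{lower distance to calibration} \cite{BGHN} of $Q$ is $\mathcal D:=\inf\E|P-Q|$, where the infimum is over all $P$ that are jointly distributed with $(Q,Y)$ and perfectly calibrated for $Y$. A valid predictor has $\mathcal D\le W$. The same is true for any interval containing $Q$ from which a perfectly calibrated probability can be selected, even by a selector that knows $\pi$.

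Define
\[
 \omega_n(r):=
 \begin{cases}
  1/(n\sqrt r) & \text{if } r\le n^{-2/3},\\
  1/(nr)^2 & \text{if } n^{-2/3}\le r\le n^{-1/2},\\
  1/n & \text{if } r\ge n^{-1/2}.
 \end{cases}
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds whenever $Cn^{-1}\ln n\le r\le1$.
\begin{enumerate}
\item[(i)] Every predictor with $\sup_\pi R\le r$ has $\sup_\pi\mathcal D\ge\omega_n(r)/C$. If it is valid, then also $\sup_\pi W\ge\omega_n(r)/C$.
\item[(ii)] There is a valid predictor with $R\le r$ and $W\le C\omega_n(r)\ln^4n$ for every $\pi$.
\end{enumerate}
\end{theorem}

Ignoring logarithms, the optimal pairs with $W,R\ge1/n$ lie on the symmetric curve
\[
 W\cdot R\cdot\max(W,R)=n^{-2}.
\]

\begin{proof}
We use Theorems~\ref{thm:lower}, \ref{thm:steer}, and~\ref{thm:transport} below. Let $c_0$ be as in Theorem~\ref{thm:lower} and $K^*:=\lfloor n^{1/3}\rfloor$. Part (c) of that theorem gives the lower bound of order $1/n$. If $r\le c_0K^*/n$, part (a) with $K=\lceil nr/c_0\rceil$ gives order $1/(n\sqrt r)$. Otherwise $(nr)^{-2}\lesssim K^*/n$, and we put $K:=\min\{K^*,\lfloor c_0^2/(nr^2)\rfloor\}$. If $K\ge1$, part (b) gives order $(nr)^{-2}$. If $K=0$, then $(nr)^{-2}\lesssim1/n$. This proves (i).

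For (ii), let $C'$ be a large constant. If $r\ge C'n^{-2/3}\ln^{7/6}n$, apply Theorem~\ref{thm:steer} with $H$ a small multiple of $nr/\ln n$. This gives $R\le r$ and $W\lesssim1/n+(nr)^{-2}\ln^3n$. For smaller $r$, apply Theorem~\ref{thm:transport} with $\beta$ a large multiple of $\ln n/(n\sqrt r)$. This gives $R\le r$ and $W\lesssim\ln^2n/(n\sqrt r)$. In this range $1/(n\sqrt r)\lesssim\omega_n(r)\ln^{7/4}n$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

The first two branches of $\omega_n$ come from one family of distributions, examined with two different test functions. The scores lie on a grid, as in \cite{HTY}, and we perturb the true probabilities by random signs, as in Assouad's method \cite{Assouad}.

\begin{theorem}\label{thm:lower}
Let $c_0:=10^{-6}$, let $K\le n^{1/3}$ be a positive integer, and consider any predictor.
\begin{enumerate}
\item[(a)] If $\sup_\pi R\le c_0K/n$, then $\sup_\pi\mathcal D\gtrsim(nK)^{-1/2}$.
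\item[(b)] If $\sup_\pi R\le c_0(nK)^{-1/2}$, then $\sup_\pi\mathcal D\gtrsim K/n$.
\item[(c)] In all cases $\sup_\pi\mathcal D\gtrsim1/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
A perfectly calibrated $P$ satisfies $\E(Y-P)\phi(P)=0$ for bounded $\phi$. So if $p\mapsto(y-p)\phi(p)$ is $L$-Lipschitz for both $y$, then
\begin{equation}\label{eq:test}
 \E(Y-Q)\phi(Q)\le L\mathcal D.
\end{equation}
Here $\phi$ may depend on $\pi$.

Put $\alpha:=10^{-3}$ and $\epsilon:=\alpha\sqrt{K/n}$, so that $K\epsilon\le\alpha$. Let $X$ be uniform on the points $x_j:=1/4+(2j-1)/(4K)$, $j=1,\ldots,K$. Let the probability of label 1 at $x_j$ be $\theta_j:=x_j+\epsilon\xi_j$, where the $\xi_j$ are independent uniform signs. From now on expectations also average over the signs. Write $\theta$ and $\xi$ for the values of $\theta_j$ and $\xi_j$ at the test object, and $\bar\xi$ for the conditional mean of $\xi$ given the predictor's input.

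The Kullback--Leibler divergence between Bernoulli distributions satisfies $\KL(\theta_j\|x_j)\le\epsilon^2/(x_j(1-x_j))\le16\epsilon^2/3$. Only the labels at $x_j$ carry information about $\xi_j$, and their expected number is at most $n/K$. The mutual information between $\xi_j$ and the training sequence is therefore at most $16\alpha^2/3$. By Pinsker's inequality,
\begin{equation}\label{eq:info}
 \E\bar\xi^2\le11\alpha^2.
\end{equation}

Suppose that $\sup_\pi R\le r$, where $r\ge0$. For the square loss this gives $\E(Q-\theta)^2\le\epsilon^2+r$. For the log loss it gives $2\E(Q-\theta)^2\le\E\KL(\theta\|Q)\le16\epsilon^2/3+r$. In both cases
\[
 \E(Q-X)^2\le8\epsilon^2+2r.
\]
On the event $F:=\{|Q-X|>1/(8K)\}$ we have $|\theta-Q|\le2|Q-X|\le16K(Q-X)^2$. Hence
\begin{equation}\label{eq:far}
 \E|\theta-Q|\one_F\le16K(8\epsilon^2+2r).
\end{equation}
Let $\psi_j$ equal 1 within distance $1/(8K)$ of $x_j$, equal 0 beyond distance $1/(4K)$, and be linear in between. These functions are $8K$-Lipschitz, and at each point at most one of them is nonzero.

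(a) Here $r=\epsilon^2$. Take $\phi:=\sum_j\xi_j\psi_j$, for which $L\le9K$. Outside $F$ we have $\phi(Q)=\xi$. By \eqref{eq:info}, \eqref{eq:far}, and the Cauchy--Schwarz inequality,
\[
 \E(Y-Q)\phi(Q)\ge\epsilon-\E(Q-X)\bar\xi-2\E|\theta-Q|\one_F
 \ge\epsilon(1-11\alpha-320\alpha)\ge\epsilon/2.
\]
By \eqref{eq:test}, some choice of signs has $\mathcal D\ge\epsilon/(18K)$.

(b) Here $r=\alpha\epsilon/K$. Take $\phi(p):=\sum_j\psi_j(p)\clip(\theta_j-p)$, where $\clip$ is the projection onto $[-\epsilon,\epsilon]$. Then $L\le\epsilon+1+8K\epsilon\le2$. The product $(\theta-Q)\clip(\theta-Q)$ is nonnegative, and it is at least $\epsilon^2$ when $\xi(Q-X)\le0$. That event has probability at least $(1-\E|\bar\xi|)/2\ge0.49$. Thus
\[
 \E(Y-Q)\phi(Q)\ge0.49\epsilon^2-2\epsilon\E|\theta-Q|\one_F
 \ge(0.49-320\alpha)\epsilon^2\ge\epsilon^2/6,
\]
and some choice of signs has $\mathcal D\ge\epsilon^2/12$.

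(c) Take $K=1$ and $\phi(p):=\clip(\theta_1-p)$. The calculation in (b) now has no term involving $F$, and so needs no assumption on the regret.
\end{proof}

\section{Venn--Abers predictors}
\label{sec:VA}

Let $P_y(x)$ be the value at $x$ of the isotonic regression fitted to the training observations together with $(x,y)$. The \emph{Venn--Abers predictor} outputs $P_0(X)$ and $P_1(X)$, and we merge them by \eqref{eq:merge}. Since the scoring function is fixed, this is the inductive version of \cite{VPF}. It is valid \cite{VP}.

\begin{theorem}\label{thm:VA}
For every $\pi$, the Venn--Abers predictor has $W\lesssim n^{-2/3}\ln^{7/6}n$ and $R^*\le2W$.
\end{theorem}

Theorem~\ref{thm:lower} with $K=\lfloor n^{1/3}\rfloor$ shows that every valid predictor has $\sup_\pi\max(W,R)\gtrsim n^{-2/3}$. So this result is optimal up to the logarithmic factor. Before proving it we collect some tools that the later sections also use.

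\subsection*{Isotonic regression at a threshold}

Put $h(p):=2p$ for the square loss and $h(p):=\ln(p/(1-p))$ for the log loss. For $u\in(0,1)$ let
\[
 \ell_u(p,y):=y(1-u)+(u-y)\one\{p>u\}\in[0,1],\qquad \bar u:=\min(u,1-u).
\]
Direct integration gives Schervish's representation \cite{Schervish}
\begin{equation}\label{eq:mixture}
 \lambda(p,y)=\int_0^1\ell_u(p,y)h'(u)\,du,\qquad h'(u)\le\frac1{u(1-u)}\le\frac2{\bar u}.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:abs}
 |y-u|=2u(1-u)+(1-2u)(y-u),\qquad y\in\{0,1\}.
\end{equation}
We write $\pi[\cdot]$ for integration with respect to $\pi$, and $\hp[\cdot]$ for the average over a sample. Inside the brackets $f$ stands for $f(X)$, and $\ell_u(f)$ for $\ell_u(f(X),Y)$. For $I\subseteq[0,1]$ we abbreviate $\pi(I\times\{0,1\})$ to $\pi(I)$.

Let $\delta:=C_0n^{-1}\ln n$ for a large constant $C_0$. Call a sample \emph{typical} if
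\[
 |\hp(B)-\pi(B)|\le\sqrt{\delta\pi(B)}+\delta
\]
for all sets $B=I\times\{y\}$ with $I$ an interval. In particular, $\hp(I)+\delta$ and $\pi(I)+\delta$ are then within a constant factor of each other.

\begin{lemma}\label{lem:typical}
An IID sample of size between $n/3$ and $n$ is typical with probability at least $1-n^{-2}$. For a typical sample, every interval $I$, and every increasing $f:[0,1]\to[0,1]$,
\begin{equation}\label{eq:dev}
 \bigl|(\hp-\pi)[(Y-f)\one_I]\bigr|\lesssim\sqrt{\delta\,\pi[|Y-f|\one_I]}+\delta.
\end{equation}
\end{lemma}

\begin{proof}
Represent $X$ as an increasing function of a uniform variable. An interval for $X$ corresponds to an interval for that variable, which lies between two intervals with end-points in $n^{-1}\mathbb Z$ whose lengths differ by at most $2/n$. Bernstein's inequality and a union bound over $O(n^2)$ sets give the first claim. For the second, write
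\[
 Y-f=\int_0^1\bigl(\one\{Y=1,f\le u\}-\one\{Y=0,f>u\}\bigr)\,du,
\]
use typicality for each $u$, and apply the Cauchy--Schwarz inequality.
\end{proof}

An \emph{upper set} is a subinterval of $[0,1]$ that is empty or contains 1. Let $g^*:[0,1]\to[0,1]$ minimize $\pi[(Y-g)^2]$ over increasing $g$. The standard characterization of isotonic regression \cite[Chapters~1 and~7]{BBBB} says that $\pi[(Y-g^*)\one_U]\le0$ for every upper set $U$, with equality when $U=\{g^*>u\}$. For an increasing $g$, let $I_u$ be the interval on which exactly one of $g$ and $g^*$ exceeds $u$. Then
\begin{equation}\label{eq:excess}
 e_u:=\pi[\ell_u(g)-\ell_u(g^*)]
 =\pi\bigl[(Y-u)(\one\{g^*>u\}-\one\{g>u\})\bigr]
 \ge\pi[|g^*-u|\one_{I_u}].
\end{equation}
Thus $g^*$ minimizes the expectation of every $\ell_u$, and hence of $\lambda$, over increasing functions. The same holds for the isotonic regression of a sample, with $\hp$ in place of $\pi$.

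\begin{lemma}\label{lem:iso}
Suppose that the sample is typical and that an increasing $g:[0,1]\to[0,1]$ satisfies $\hp[\ell_u(g)-\ell_u(g^*)]\le\delta$ for almost all $u$. Put
\[
 G_u:=\bigl|(\hp-\pi)[\ell_u(g)-\ell_u(g^*)]\bigr|+\delta.
\]
Then $0\le e_u\le G_u\lesssim\sqrt{\delta\bar u\,\pi(I_u)}+\delta$ for almost all $u$, and
\[
 \int_\delta^{1-\delta}\frac{G_u}{\bar u}\,du\lesssim n^{-2/3}\ln^{7/6}n.
\]
\end{lemma}

\begin{proof}
The hypothesis gives $e_u\le G_u$. The difference $\ell_u(g)-\ell_u(g^*)$ equals $\pm(Y-u)\one_{I_u}$, so \eqref{eq:abs} gives $\pi[|Y-u|\one_{I_u}]\le2\bar u\pi(I_u)+G_u$. By \eqref{eq:dev},
\[
 G_u\lesssim\sqrt{\delta(\bar u\pi(I_u)+G_u)}+\delta,
\]
which implies the first claim. Let $\Delta:=\pi[|g-g^*|]=\int_0^1\pi(I_u)\,du$. Integrating \eqref{eq:excess} over $u$, we get
\[
 \Delta^2\le\pi[(g-g^*)^2]\le2\int_0^1G_u\,du\lesssim\sqrt{\delta\Delta}+\delta.
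\]
So $\Delta\lesssim\delta^{1/3}$. By the Cauchy--Schwarz inequality, the integral in the statement is $\lesssim\sqrt{\delta\Delta\ln n}+\delta\ln n\lesssim\delta^{2/3}\sqrt{\ln n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:VA}]
Fix an irrational $u\in(0,1)$. For an upper set $U$, let $F(U)$ be the sum of $Y_i-u$ over the training observations with $X_i\in U$, and let $F^*:=\max_UF(U)$. The characterization above shows that $P_y(x)>u$ if and only if
\[
 \max_{U\ni x}F(U)+y-u>\max_{U\not\ni x}F(U);
\]
irrationality excludes ties. Hence $\{P_1>u\}$ is the union of the upper sets with $F(U)>F^*-(1-u)$, and $\{P_0>u\}$ is the intersection of those with $F(U)>F^*-u$. Upper sets are nested and the training set is finite, so both of these are upper sets with $F>F^*-1$. It follows that $P_0(\cdot)\le P_1(\cdot)$ are increasing functions, and that Lemma~\ref{lem:iso} applies to both when the training sample is typical.

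Let $f$ be the isotonic regression of all $n$ observations and $\hp_n$ their empirical distribution. Since $P_Y=f(X)$, exchangeability gives $\E\ell_u(P_Y,Y)=\E\hp_n[\ell_u(f)]$. Also $\pi[\ell_u(g^*)]=\E\hp_n[\ell_u(g^*)]$. Taking expectations in the identity
\[
 |Y-u|\one\{P_0\le u<P_1\}=\ell_u(P_0,Y)+\ell_u(P_1,Y)-2\ell_u(P_Y,Y),
\]
we obtain
\[
 \bar u\Prob(P_0\le u<P_1)\le\sum_{y=0,1}\E\pi[\ell_u(P_y)-\ell_u(g^*)]+2\E\hp_n[\ell_u(g^*)-\ell_u(f)].
\]
When both samples are typical, the three quantities under the expectations are at most the $G_u$ of $P_0$, $P_1$, and $f$, respectively. Atypical samples contribute $O(n^{-2})$. Now $W=\int_0^1\Prob(P_0\le u<P_1)\,du$. The values $u\notin[\delta,1-\delta]$ contribute at most $2\delta$, and Lemma~\ref{lem:iso} bounds the rest.

Finally, $\E\lambda(P_Y,Y)=\E\hp_n[\lambda(f,Y)]\le\pi[\lambda(g^*,Y)]$, so \eqref{eq:mergeloss} gives $R^*\le2W$.
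\end{proof}

\begin{remark}
The width of the Venn--Abers predictor is $\gtrsim n^{-2/3}$ even when $X$ is uniform and $\E(Y\mid X)=X$. In that case $\E(Y-P_0)^2\ge\E(Y-X)^2$, so
\[
 2W\ge\E\hp_n[(Y-X)^2-(Y-f)^2].
\]
Take $K=\lfloor n^{1/3}\rfloor$ and the $\psi_j$ of Section~\ref{sec:lower}. For $0<\gamma\le1/8$, all the functions $x+(\gamma/K)\sum_j\pm\psi_j(x)$ are increasing. Comparing $f$ with the best of them gives
\[
 2W\ge\frac{2\gamma}{K}\sum_j\E\bigl|\hp_n[(Y-X)\psi_j]\bigr|-\frac{\gamma^2}{K^2}.
\]
Each expectation is $\gtrsim(nK)^{-1/2}$, by comparison of second and fourth moments. It remains to take $\gamma$ to be a small constant.
\end{remark}

\section{Steered Venn predictors}
\label{sec:steer}

\subsection*{A general construction}

Both new classes of predictors have the following form. The first $\lfloor n/2\rfloor$ training observations, the \emph{pilot sample}, are used to fit an increasing function $f:[0,1]\to[0,1]$ with finitely many values. From now on $\hp$ refers to the pilot sample. The other $m:=\lceil n/2\rceil$ observations, including the test observation, are sorted by their values of $f$, with ties broken at random. This gives values $t_1\le\cdots\le t_m$ and labels $y_1,\ldots,y_m$. The position $\tau$ of the test observation is known to the predictor. By exchangeability, it is uniform and independent of the pilot sample and the sorted sequence.

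A \emph{rule} uses the sorted sequence and a fresh random seed to assign numbers $p_1,\ldots,p_m\in[0,1]$ to the positions. It is \emph{balanced} if, for every sorted sequence and every bounded measurable $\phi$, the sum $\sum_i(y_i-p_i)\phi(p_i)$ has mean zero over the seed. For $y\in\{0,1\}$, we define $P_y$ to be the value of $p_\tau$ when $y_\tau$ is set to $y$. The same seed is used for both $y$.

The next lemma is the randomized form of the argument in \cite[Theorem~1]{VP}; see also \cite{AGHKZ,LA}.

\begin{lemma}\label{lem:valid}
A balanced rule gives a valid predictor.
\end{lemma}

\begin{proof}
Averaging over $\tau$ gives $\E(Y-P_Y)\phi(P_Y)=m^{-1}\E\sum_i(y_i-p_i)\phi(p_i)=0$.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $\beta\ge0$, and suppose that $f$ always satisfies $|\hp[(Y-f)\one\{f\in J\}]|\le\beta$ for all intervals $J$. Let $A:=C_1\sqrt{\ln n}$ for a large constant $C_1$. With probability $1-O(n^{-2})$, every interval $I$ of positions satisfies
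\[
 \Bigl|\sum_{i\in I}(y_i-t_i)\Bigr|\le3n\beta+A\sqrt{|I|}.
\]
\end{lemma}

\begin{proof}
Assume that both halves of the data are typical. First let $I$ be a union of whole groups of tied values $t_i$. It consists of the observations in the second half whose objects lie in some interval $f^{-1}(J)$. Applying \eqref{eq:dev} to both halves bounds the sum by $n\beta+O(\sqrt{|I|\ln n}+\ln n)$. The last term can be dropped, because the sum is also bounded by $|I|$.

Next let $I$ lie inside one group of ties. The order within the group is uniformly random. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, with probability at least $1-n^{-4}$ the sum over $I$ is within $O(\sqrt{|I|\ln n})$ of its proportional share of the sum over the group. That share is at most $n\beta+O(\sqrt{|I|\ln n})$ in absolute value. Take a union bound, and note that every interval splits into at most three intervals of these two kinds.
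\end{proof}

\subsection*{The steering rule}

Let $f$ be the isotonic regression of the pilot sample, extended to an increasing step function on $[0,1]$. Each of its fitted values is the mean of the corresponding labels \cite[Lemma~1]{VP}, so Lemma~\ref{lem:disc} applies with $\beta=0$. Fix a parameter $H\in[n^{1/3},n]$ and put $M:=\lfloor(H/4A)^2\rfloor$. The \emph{steered Venn predictor} uses the rule in Algorithm~\ref{alg:steer} and merges $P_0$ and $P_1$ by \eqref{eq:merge}.

\begin{algorithm}[t]
\caption{Steering rule}
\label{alg:steer}
\begin{algorithmic}
\REQUIRE $t_1\le\cdots\le t_m$; labels $y_1,\ldots,y_m$; independent uniform $U_1,\ldots,U_m\in(0,1)$
\STATE $a:=1$
\WHILE{$a\le m$}
 \STATE $b:=\min(a+M-1,m)$
 \STATE let the target $q\in\mathbb R$ solve $\sum_{i=a}^b(q-t_i)_+=H$
 \IF{$\sum_{i=a}^b(t_i-q)<H$}
  \STATE (\emph{plain window}) set $\sigma_i:=1$ for $a\le i\le b$
 \ELSE
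  \STATE (\emph{steered window}) let $c$ be the last position with $t_c\le q$
  \STATE set $\sigma_i:=1$ for $a\le i\le c$
  \STATE for $i=c,\ldots,b$, set $\sigma_{i+1}:=\min\{\sigma_i,(d_i)_+\}$, where $d_i:=\sum_{j=a}^i\sigma_j(q-y_j)$
 \ENDIF
 \STATE $v:=\sum_{i=a}^b\sigma_iy_i\big/\sum_{i=a}^b\sigma_i$
 \STATE form the category $\{i\in[a,b]:\sigma_i>U_a\}$, and set $p_i:=v$ on it
 \STATE move $a$ to the first position after this category
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The idea is as follows. A steered window begins with positions whose probabilities are below the target $q$, and these build up a shortfall $d_c\approx H$ of 1s. The later positions have probabilities above $q$, so the shortfall shrinks, and we would like to stop when it is exactly zero. To avoid overshooting we never stake more than the current shortfall, much as in bold play \cite{DS}. The stake $\sigma_i$ is the probability that position $i$ joins the category. It depends only on earlier labels, while the frequency $v$ ends up exponentially close to the preassigned $q$.

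\begin{theorem}\label{thm:steer}
The steered Venn predictor is valid, and for every $\pi$
\[
 W\lesssim\frac1n+\frac{\ln n}{H^2},\qquad
 R^*\lesssim n^{-2/3}\ln^{7/6}n+\frac{H\ln n}{n}.
\]
If $H\ge n^{1/3}\ln n$ and $g^*(X)$ has a density bounded by $D$, then $W\le3/n$ for all $n$ exceeding a constant that depends only on $D$.
\end{theorem}

For $H=\sqrt{n\ln n}$ we get $W\lesssim1/n$ and $R^*\lesssim n^{-1/2}\ln^{3/2}n$ for every distribution. For $H=n^{1/3}\ln n$ we get the guarantees of Theorem~\ref{thm:VA} up to logarithmic factors. On the distribution in the remark above, that same predictor has width at most $3/n$, whereas the Venn--Abers predictor has width $\gtrsim n^{-2/3}$.

Call a sorted sequence \emph{regular} if $|\sum_{i\in I}(y_i-t_i)|\le H/2$ for all intervals $I$ of at most $M$ positions.

\begin{lemma}\label{lem:steer}
For a regular sequence, every window $[a,b]$ satisfies
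\begin{equation}\label{eq:debt}
 \sum_{i=a}^k\sigma_i(v-y_i)\le3H\sigma_{k+1},\qquad a\le k<b.
\end{equation}
If the window is steered, then also $0\le q-v\le2H\exp(-H/2)$.
\end{lemma}

\begin{proof}
Put $Z_k:=\sum_{i=a}^k(y_i-q)$. It is within $H/2$ of $\sum_{i=a}^k(t_i-q)$. The latter sums form a convex sequence that starts from the empty sum 0 and has minimum $-H$.

In a plain window this convex sequence stays in $[-H,H]$, so $|Z_k|\le3H/2$. The left-hand side of \eqref{eq:debt} equals $\frac{k-a+1}{b-a+1}Z_b-Z_k$, which is at most $3H$.

In a steered window we have $q>0$ and $a\le c<b$. Moreover $Z_k\ge-3H/2$ for all $k$, $Z_c\le-H/2\le-1$, and $Z_b\ge H/2$. For $c\le i\le b$ put $w_i:=d_i/\sigma_{i+1}$. We claim that the stakes are positive and that
\begin{equation}\label{eq:rec}
 w_c=-Z_c,\qquad w_i=\max\{w_{i-1}+q-y_i,\,1\}.
\end{equation}
Indeed, $\sigma_{c+1}=1$. If $\sigma_i>0$ and $w_{i-1}\ge1$, then $d_i=\sigma_i(w_{i-1}+q-y_i)>0$, and the definition of $\sigma_{i+1}$ gives \eqref{eq:rec}.

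Let $l_i:=w_i-(w_{i-1}+q-y_i)\ge0$. The same calculation shows that $\sigma_{i+1}=\sigma_i(1-l_i)$. Since $\sum_{i=c+1}^bl_i=w_b+Z_b\ge H/2$, we get $\sigma_{b+1}\le\exp(-H/2)$. Unfolding \eqref{eq:rec} gives
\[
 w_i=\max\Bigl\{-Z_i,\ 1+\max_{c<j\le i}(Z_j-Z_i)\Bigr\}\le2H,
\]
because $t_k>q$ for $k>c$, and so $Z_j-Z_i\le H/2$ by regularity. Hence $0<d_b\le2H\exp(-H/2)$. As $q-v=d_b/\sum_{i=a}^b\sigma_i$ and $\sigma_a=1$, the last claim of the lemma follows.

Since $v\le q$, the left-hand side of \eqref{eq:debt} is at most $\sum_{i=a}^k\sigma_i(q-y_i)$. For $k<c$ this equals $-Z_k\le3H/2$, and $\sigma_{k+1}=1$. For $k\ge c$ it equals $w_k\sigma_{k+1}\le2H\sigma_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steer}]
\emph{Validity.} Fix any sorted sequence. The event that a category starts at $a$ is independent of $U_a$. Given this event, the expected contribution of the category to $\sum_i(y_i-p_i)\phi(p_i)$ is $\phi(v)\sum_{i=a}^b\sigma_i(y_i-v)=0$. So the rule is balanced. The test position has a positive stake in its own category, so $P_0<1$ and $P_1>0$, and \eqref{eq:merge} is defined.

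\emph{Width.} We have $A\sqrt M+1\le H/2$. By Lemma~\ref{lem:disc}, with probability $1-O(n^{-2})$ the sorted sequence is regular and remains so after any one label is changed. Fix such a sequence and a seed.

The start $a$ of the category containing position $i$ depends only on the labels before $i$. Given $a$, the window, its type, and its target do not depend on the labels. So if $\tau=i$, both postulated labels lead to the same window and target. If the window is steered, Lemma~\ref{lem:steer} gives $|P_1-P_0|\le2H\exp(-H/2)\le n^{-2}$. If it is plain, then $|P_1-P_0|=1/(b-a+1)$, and these numbers sum to 1 over the category. Every plain category, except possibly the last category, has $M$ elements. Averaging over $\tau$ gives
\[
 W\le1/M+1/m+O(n^{-2}).
\]

\emph{Regret.} Fix a regular sequence and $u\in(0,1)$, and let $k$ be the number of positions with $t_i\le u$. Then
\[
 \sum_i\bigl(\ell_u(p_i,y_i)-\ell_u(t_i,y_i)\bigr)=\sum_i(y_i-u)\bigl(\one\{i>k\}-\one\{p_i>u\}\bigr).
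\]
Given that a category starts at $a$, its expected contribution to this sum is $\sum_{i\le k}\sigma_i(u-y_i)$ if $v>u$, and $\sum_{i>k}\sigma_i(y_i-u)$ if $v\le u$. Here $i$ ranges over the window. In both cases the contribution is at most
\[
 \sum_{i\le k}\sigma_i(v-y_i)=\sum_{i>k}\sigma_i(y_i-v).
\]
This vanishes unless $a\le k<b$. In that case \eqref{eq:debt} bounds it by $3H$ times the conditional probability that the category contains position $k+1$. Only one category contains that position, so the whole sum has expectation at most $3H$. Therefore
\[
 \E\ell_u(P_Y,Y)\le\E\pi[\ell_u(f)]+3H/m+O(n^{-2}).
\]
We use this bound in \eqref{eq:mixture} for $u\in[\delta,1-\delta]$, and apply Lemma~\ref{lem:iso} to $f$. For the other $u$ we use $\E\ell_u(P_Y,Y)\le u(1-u)$, which follows from perfect calibration; they contribute at most $2\delta$. Thus
\[
 \E\lambda(P_Y,Y)-\pi[\lambda(g^*,Y)]\lesssim n^{-2/3}\ln^{7/6}n+n^{-1}H\ln n.
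\]
By \eqref{eq:mergeloss}, merging adds at most $2W\lesssim n^{-2/3}\ln n$.

\emph{Bounded density.} In this part constants may depend on $D$. Assume that both halves of the data are typical. With $g=f$, inequality \eqref{eq:excess} gives $e_u\ge\pi(I_u)^2/(4D)$. Lemma~\ref{lem:iso} then gives $\pi(I_u)\lesssim\delta^{1/3}$ for almost all $u$. Consequently $\pi(f\in J)\lesssim|J|+\delta^{1/3}$ for every interval $J$ of length $|J|$, and $J$ contains $O(n|J|+n\delta^{1/3})$ of the $t_i$.

A plain window with $M$ positions has $\sum_{i=a}^b|t_i-q|<3H$, so at least $M/2$ of its $t_i$ lie within $6H/M$ of $q$. This would imply
\[
 M\lesssim nH/M+n\delta^{1/3}\lesssim n^{2/3}\ln^{1/3}n.
\]
But $M\gtrsim n^{2/3}\ln n$, a contradiction for large $n$. So only the last category can be plain, and $W\le1/m+O(n^{-2})\le3/n$.
\end{proof}

\section{Transport Venn predictors}
\label{sec:transport}

To obtain regret below $n^{-2/3}$ we must leave a good score almost unchanged, which isotonic regression does not do. We will make only those corrections that the pilot sample clearly supports. The remaining miscalibration is removed by moving 1s and 0s separately to nearby predictions. Fix a parameter $\beta$ with
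\[
 n^{-2/3}\le\beta\le\sqrt{n^{-1}\ln n}.
\]

\begin{theorem}\label{thm:transport}
The transport Venn predictor defined below is valid, and for every $\pi$
\[
 W\lesssim\beta\ln n,\qquad R\lesssim\Bigl(\frac{\ln n}{n\beta}\Bigr)^2.
\]
\end{theorem}

\subsection*{The pilot function}

Round each score to the nearest multiple of $n^{-2}$ in $[1/n,1-1/n]$. This increases its loss by $O(1/n)$, so we may assume that $X$ takes values in this grid. For a function $g$ on the grid, let $V(g)$ be the total variation of its sequence of values with a zero appended at each end. Let $f$ minimize
\begin{equation}\label{eq:pen}
 \hp[\lambda(f,Y)]+\beta V(g),\qquad\text{where } g(x):=h(f(x))-h(x),
\end{equation}
over the increasing functions from the grid to $[1/n,1-1/n]$. In terms of $g$ this is a convex problem, with a total variation penalty of the kind studied in \cite{MG}.

\begin{lemma}\label{lem:pilot}
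For all intervals $J$ we have $|\hp[(Y-f)\one\{f\in J\}]|\le3\beta$. If the pilot sample is typical, then $\pi[\lambda(f,Y)-\lambda(X,Y)]\lesssim(\delta/\beta)^2$.
\end{lemma}

\begin{proof}
The derivative of $\lambda(p,y)$ with respect to $h(p)$ is $p-y$. Adding a small $\eta>0$ to $g$ on the interval $\{f\in J,\ f<1-1/n\}$ is feasible, and increases $V(g)$ by at most $2\eta$. So this interval contributes at most $2\beta$ to $\hp[(Y-f)\one\{f\in J\}]$. The set $\{f=1-1/n\}$ contributes at most $1/n\le\beta$. The lower bound is symmetric, which proves the first claim.

Write $V:=V(g)$ and $\Gamma:=\hp[(Y-f)g]$. Comparing $g$ with $(1-\eta)g$ in \eqref{eq:pen} gives
\begin{equation}\label{eq:gain}
 \Gamma\ge\beta V.
\end{equation}
For $u\in(0,1)$, decompose $g=g_1+\cdots+g_4$ by multiplying each of $\max(g,0)$ and $\min(g,0)$ by each of $\one\{f\le u\}$ and $\one\{f>u\}$. Then $V(g_k)\le V$. For small $\eta$ the function $g-\eta g_k$ is feasible: it moves $f(x)$ towards $x$, and $-g_k$ is increasing on every interval on which $f$ is constant. Therefore $\hp[(Y-f)g_k]\ge-\beta V\ge-\Gamma$. These four numbers sum to $\Gamma$, so
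\begin{equation}\label{eq:pieces}
 |\hp[(Y-f)g_k]|\le4\Gamma.
\end{equation}

Put $T:=\pi[|Y-f||g|]$ and $\epsilon:=\delta/\beta$, and note that $\epsilon\lesssim n^{-1/3}\ln n$. For $s>0$, the sets $\{g>s\}$ and $\{g<-s\}$ together consist of $N(s)$ intervals of the grid, where $\int_0^\infty N(s)\,ds=V/2$. Apply \eqref{eq:dev} to each interval, sum, integrate over $s$, and use the Cauchy--Schwarz inequality. With \eqref{eq:gain} this gives
\begin{equation}\label{eq:devg}
 \bigl|(\hp-\pi)[(Y-f)g]\bigr|\lesssim\sqrt{\delta VT}+\delta V\le\sqrt{\epsilon\Gamma T}+\epsilon\Gamma.
\end{equation}
The same bound holds with $g_k$ in place of $g$ on the left.

For both loss functions,
\begin{equation}\label{eq:bregman}
 \lambda(x,y)-\lambda(f(x),y)=(y-f(x))g(x)+d(x),
\end{equation}
where $d(x)$ is $(f(x)-x)^2$ for the square loss and $\KL(f(x)\|x)$ for the log loss. We claim that $f(1-f)|g|\lesssim\sqrt d+d$. For the square loss this is clear. For the log loss, $p(1-p)$ changes by a factor of at most $e^s$ when $h(p)$ changes by $s$, so Taylor's formula gives
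\[
 d\ge f(1-f)\int_0^{|g|}(|g|-s)e^{-s}\,ds\gtrsim f(1-f)\min(|g|,g^2),
\]
which implies the claim.

Let $\bar d:=\pi[d]$. By \eqref{eq:abs},
\[
 T=2\pi[f(1-f)|g|]+\int_0^1\pi\bigl[(Y-f)|g|(\one\{f\le u\}-\one\{f>u\})\bigr]\,du.
\]
The integrand is a signed sum of the four numbers $\pi[(Y-f)g_k]$. So \eqref{eq:pieces} and \eqref{eq:devg} give $T\lesssim\sqrt{\bar d}+\bar d+\Gamma+\sqrt{\epsilon\Gamma T}$, and hence $T\lesssim\sqrt{\bar d}+\bar d+\Gamma$. Finally, by \eqref{eq:bregman} and \eqref{eq:devg}, for some absolute constants $C$ and $C'$,
\begin{align*}
 \pi[\lambda(f,Y)-\lambda(X,Y)]
 &\le-\Gamma-\bar d+C\bigl(\sqrt{\epsilon\Gamma T}+\epsilon\Gamma\bigr)\\
 &\le-\Gamma/2-\bar d+C'\epsilon\bigl(\sqrt{\bar d}+\bar d+\Gamma\bigr)
 \le-\bar d/2+C'\epsilon\sqrt{\bar d}\lesssim\epsilon^2.\qedhere
\end{align*}
\end{proof}

\subsection*{The transport rule}

We use the general construction of Section~\ref{sec:steer} with this $f$. The points $2^{-k}$ and $1-2^{-k}$, $k\ge1$, divide $[1/n,1-1/n]$ into $O(\ln n)$ \emph{bands}. Put $M:=\lfloor(n\beta)^2/\ln n\rfloor$. Cut the positions whose $t_i$ lie in a given band into consecutive \emph{cells} of $M$ positions each, the last of which may be shorter. There are at most $m/M+O(\ln n)$ cells, and they do not depend on the labels $y_i$.

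The rule treats each cell separately. Number its positions $1,\ldots,N$, and put
\[
 \rho:=t_N-t_1,\qquad \zeta:=\min(t_1,1-t_N),\qquad
 \kappa:=\frac1N\sum_{i=1}^N(y_i-t_i),\qquad r_i:=t_i+\kappa.
\]
The number $\zeta$ is at least the length of the band. Hence
\begin{equation}\label{eq:bands}
 \rho\le\zeta,\qquad\sum_{\text{cells}}\rho/\zeta\lesssim\ln n.
\end{equation}

If $|\kappa|>\zeta/2$, every position of the cell receives the mean label of the cell. Otherwise $r_i\in[\zeta/2,1-\zeta/2]$, and $\sum_ir_i$ is the number of 1s in the cell. The $j$th 1 then draws $U$ uniformly from $(j-1,j)$ and receives the value $r_k$, where $k$ is determined by
\[
 r_1+\cdots+r_{k-1}<U\le r_1+\cdots+r_k.
\]
The $j$th 0 does the same with the partial sums of $1-r_i$, and also receives $r_k$ for the $k$ that it finds. This defines the rule, and so $P_0$ and $P_1$.

To define $Q$, we fit one shift parameter in the cell. For the square loss, let $s_i$ be the projection of $r_i$ onto $[0,1]$. For the log loss, let $s_i:=h^{-1}(h(t_i)+\gamma)$, where $\gamma\in[-\infty,\infty]$ is chosen so that $\sum_is_i=\sum_iy_i$. Let $s^0$ and $s^1$ be the values of $s_i$ at the test position under the two postulated labels, and merge them into $Q$ by \eqref{eq:merge}. This completes the definition of the \emph{transport Venn predictor}.

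\begin{proof}[Proof of Theorem~\ref{thm:transport}]
\emph{Validity.} A cell that receives its mean label contributes zero to $\sum_i(y_i-p_i)\phi(p_i)$. In any other cell, the expected numbers of 1s and 0s that select the index $k$ are $r_k$ and $1-r_k$. Their expected contribution is
\[
 \phi(r_k)\bigl(r_k(1-r_k)-(1-r_k)r_k\bigr)=0.
\]
So the rule is balanced.

\emph{Regret.} We first show that
\begin{equation}\label{eq:stable}
 0\le s^1-s^0\lesssim1/N.
\end{equation}
For the square loss this is immediate. For the log loss, \eqref{eq:bands} shows that the $h(t_i)$ in a cell differ by at most 2. So the derivatives of the $s_i$ with respect to $\gamma$ are within a factor $e^2$ of each other. The same is then true of the increments of the $s_i$ when one label changes from 0 to 1, and these increments sum to 1.

The shifts $\kappa$ and $\gamma$ minimize the respective losses in the cell, so $\sum_i\lambda(s_i,y_i)\le\sum_i\lambda(t_i,y_i)$. Averaging over $\tau$ and using \eqref{eq:mergeloss} and \eqref{eq:stable}, we get
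\[
 \E\lambda(Q,Y)\le\E\pi[\lambda(f,Y)]+O(1/M+n^{-1}\ln n).
\]
Both error terms are $\lesssim(\delta/\beta)^2$. The loss of $f$ never exceeds $\ln n$, so atypical pilot samples contribute at most $n^{-2}\ln n$. Lemma~\ref{lem:pilot} now gives the bound on $R$.

\emph{Width.} By Lemmas~\ref{lem:disc} and~\ref{lem:pilot}, there is a number $B$ with $1\le B\lesssim n\beta$ for which the following holds with probability $1-O(n^{-2})$. For every interval $I$ inside a cell, $|\sum_{i\in I}(y_i-t_i)|\le B$, and this remains true after any one label is changed. Consider a cell whose labels satisfy this bound, so that $|\kappa|\le B/N$. Put
\[
 L:=\lfloor6B/\zeta\rfloor,\qquad\Delta_i:=t_{\min(i+L,N)}-t_{\max(i-L,1)}.
\]
These numbers do not depend on the labels. Each increment $t_{j+1}-t_j$ occurs in at most $2L$ of the $\Delta_i$, so $\sum_i\Delta_i\le12B\rho/\zeta$.

We claim that $|p_i-r_i|\le\Delta_i$. If $|\kappa|>\zeta/2$, then $N<2B/\zeta$, so $\Delta_i=\rho$, and the claim holds because $p_i$ is the mean of $r_1,\ldots,r_N$. Otherwise, suppose that position $i$ holds the $j$th 1 and selects the index $k$. Then $r_1+\cdots+r_i$ is within $2B$ of $j$, and $r_1+\cdots+r_k$ is within 1 of $j$. Every term is at least $\zeta/2$, so $|k-i|\le(4B+2)/\zeta$. Thus $|k-i|\le L$, and the claim follows. The argument for 0s is the same.

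Next we show that
\begin{equation}\label{eq:close}
 |p_i-s_i|\le\Delta_i+\frac{2B\rho}{N\zeta}.
\end{equation}
For the square loss, $|p_i-s_i|\le|p_i-r_i|$. For the log loss, $s_i-t_i=\chi(t_i)$, where
\[
 \chi(t):=\frac{(e^\gamma-1)t(1-t)}{1+(e^\gamma-1)t},
\]
with the obvious limits for $\gamma=\pm\infty$. Unless $\chi$ vanishes identically, the derivative of $\ln|\chi|$ lies between $-1/(1-t)$ and $1/t$. So the numbers $\chi(t_i)$ have the same sign and are within a factor $e^{\rho/\zeta}$ of their mean $\kappa$. Hence $|s_i-r_i|\le2|\kappa|\rho/\zeta$, which gives \eqref{eq:close}.

Inequality \eqref{eq:close} holds for both postulated labels, and $Q$ lies between $s^0$ and $s^1$. By \eqref{eq:stable}, when the test observation is at position $i$, the diameter of $\{P_0,P_1,Q\}$ is $\lesssim\Delta_i+B\rho/(N\zeta)+1/N$. Averaging over $\tau$ and using \eqref{eq:bands}, we obtain
\[
 W\lesssim\frac1m\E\sum_{\text{cells}}\Bigl(\frac{B\rho}{\zeta}+1\Bigr)+n^{-2}\lesssim\beta\ln n+\frac1M.
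\]
Since $\beta\ge n^{-2/3}$, we have $1/M\lesssim\ln n/(n\beta)^2\le\beta\ln n$.
\end{proof}

\section{Conclusion}

We have found, up to logarithmic factors, how narrow a perfectly calibrated multiprobabilistic prediction can be for a given increase in loss. The Venn--Abers predictor is nearly minimax when width and regret matter equally. Either quantity can instead be brought down to about $1/n$, and the other must then be about $n^{-1/2}$. The same curve governs the distance to calibration of ordinary probabilistic predictors. So, in the worst case, an explicit interval that contains a perfectly calibrated probability costs at most logarithmic factors more than being close to one.

The results also bear on the interpretation of width. A steered predictor can have width of order $1/n$, although even a single unknown probability can be estimated only to within order $n^{-1/2}$. Width bounds the distance to calibration, but it need not reflect the error of estimation.

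We have not optimized the constants or the powers of the logarithm, and we have not tested the new predictors empirically. We also leave open the corresponding trade-offs for deterministic invariant predictors and for more than two labels.

\end{document}
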